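# A short convergence proof for a subgradient method in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Da Cruz Neto, Da Silva, Ferreira and Lopes proved that every infinite sequence generated by their multiobjective subgradient method converges to a Pareto optimal point. They assume that the objectives are essentially quasiconvex and Lipschitz continuous, and that the values along any sequence of non-optimal points are bounded below by a value of the objective. The stepsizes are square summable but not summable, and the weights are bounded away from zero. A shorter, self-contained proof is given here under the same hypotheses. The limit is chosen in advance, as a minimizer of the sum of the objectives over the closure of the set of iterates. One monotone quantity then gives both its optimality and the convergence.

**Keywords** Pareto optimality · Multiobjective optimization · Subgradient method · Quasiconvexity

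## 1 Introduction

A multiobjective problem asks for the minimization of several functions of the same variable. Since these functions seldom share a minimizer, one looks for *Pareto optimal* points, at which no objective can be improved without worsening another.

Classical approaches include the weighting method (see [6]) and steepest descent (see [5]). For nonsmooth quasiconvex objectives, Da Cruz Neto, Da Silva, Ferreira and Lopes [4] introduced a subgradient method and proved its convergence to a Pareto optimal point [4, Theorem 4.5]. The scalar convex prototype of this result is classical (see [11]). Related methods have been studied for vector optimization [1], on Riemannian manifolds [2], with constraints [13], and for sums of quasiconvex functions with a common minimizer [8].

Our aim is to simplify the proof of [4, Theorem 4.5], keeping its hypotheses (Assumptions 3.1 and 4.1 below) and its conclusion. After a distance estimate, the original proof has two stages. The first obtains convergence from a summation, a lower limit, two nested subsequences and two applications of the quasi-Fejér theorem (see [3]). The second obtains optimality by contradiction, through a new estimate and another summation. We instead minimize the sum of the objectives over the closure of the set of iterates. One summation shows that the minimizer is Pareto optimal, and convergence to it follows from monotonicity. The lower limit, the nested subsequences, the appeal to the quasi-Fejér theorem and the whole second stage are no longer needed.

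Several ingredients are due to others. The distance estimate is essentially [4, Proposition 4.3]. Making it monotone by adding the tail of the error series is a standard device (see [10]). The sum of the objectives is the usual tool of the weighting method, and it also serves as a merit function in [8]. The equality in (4.2) below occurs, for a fixed $y$, inside the proof of [4, Theorem 4.4], where it is used only to obtain convergence. Our contribution is the choice of the limit beforehand, which gives that equality for all $y$ at once and makes optimality immediate. We know of no shorter proof, although we have not been able to compare with the full texts of [1, 2, 13].

Section 2 fixes the terminology. Section 3 recalls the algorithm and checks that it is well defined. The convergence proof is in Sect. 4, and Sect. 5 contains some closing comments.

## 2 Basic assumptions and properties

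We work in $\mathbb{R}^n$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Vectors of $\mathbb{R}^m$ are compared componentwise. Given $F=(f_1,\dots,f_m):\mathbb{R}^n\to\mathbb{R}^m$, the problem is

$$\min_{x\in\mathbb{R}^n}F(x). \tag{2.1}$$

**Definition 2.1** A point $x^*$ is *Pareto optimal* for (2.1) if $F(x)\le F(x^*)$ implies $F(x)=F(x^*)$. The set of these points is written $S^*$.

**Definition 2.2** A function $f:\mathbb{R}^n\to\mathbb{R}$ is *quasiconvex* if $f((1-t)x+ty)\le\max\{f(x),f(y)\}$ for all $x,y\in\mathbb{R}^n$ and $t\in[0,1]$. It is *essentially quasiconvex* if, in addition, all its local minimizers are global.

**Definition 2.3** (see [7]) The *Gutiérrez subdifferential* $\partial^{\le}f(x)$ consists of the vectors $s$ such that

$$\langle s,x-y\rangle\ge f(x)-f(y)\quad\text{whenever } f(y)\le f(x). \tag{2.2}$$

## 3 The algorithm

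The hypothesis and the method below are those of [4].

**Assumption 3.1** *Each $f_i$ is essentially quasiconvex and Lipschitz continuous with constant $L>0$.*

**Algorithm**

1. **Initialization.** Choose $x^0\in\mathbb{R}^n$, $\delta\in(0,1)$ and stepsizes $\alpha_k\ge0$ with
$$\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty. \tag{3.1}$$

2. **Iterative step.** Given $x^k$, choose $s_i^k\in\partial^{\le}f_i(x^k)$ with $\|s_i^k\|\le L$ for $i=1,\dots,m$. Let $s^k$ be one of these vectors of largest norm.

   (a) **Stopping criterion.** Stop if $s^k=0$ or $x^k\in S^*$.

   (b) **Update.** Otherwise, choose weights $\lambda_{i,k}\in[\delta,1]$ with $\sum_{i=1}^m\lambda_{i,k}=1$, and put
$$x^{k+1}=x^k-\frac{\alpha_k}{\|s^k\|}\sum_{i=1}^m\lambda_{i,k}s_i^k. \tag{3.2}$$

The existence of the required subgradients is known (see [9, 12]). It plays no part in the convergence proof, but we include the usual separation argument for completeness.

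**Proposition 3.2** *Under Assumption 3.1, each set $\partial^{\le}f_i(x)$ contains a vector of norm at most $L$.*

*Proof* Write $f=f_i$. If $x$ minimizes $f$, the zero vector satisfies (2.2). Otherwise $C=\{w: f(w)<f(x)\}$ is nonempty, open and convex, and $x\notin C$. So there is a unit vector $u$ with $\langle u,x-w\rangle>0$ for all $w\in C$.

Let $f(y)\le f(x)$. Either $y\in C$, or $f(y)=f(x)$ and $y$ is not a global, hence not a local, minimizer. In both cases $y$ is in the closure of $C$, so $t:=\langle u,x-y\rangle\ge0$. Since $\langle u,x-(y+tu)\rangle=0$, the point $y+tu$ is not in $C$. Thus $f(x)\le f(y+tu)\le f(y)+Lt$, which is (2.2) for $s=Lu$. □

If $s^k=0$, then (2.2) shows that $x^k$ minimizes every $f_i$. The algorithm can therefore stop only at a point of $S^*$. As in [4], we consider from here on a run that does not stop, so that

$$x^k\notin S^*\quad\text{and}\quad 0<\|s^k\|\le L\qquad\text{for all }k. \tag{3.3}$$

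## 4 Convergence analysis

The remaining hypothesis of [4] is the following.

**Assumption 4.1** *For every sequence $\{z^k\}\subset\mathbb{R}^n\setminus S^*$ there is a point $z$ with $F(z)\le F(z^k)$ for all $k$.*

By (3.3), this assumption makes the set

$$T:=\{y\in\mathbb{R}^n: F(y)\le F(x^k)\text{ for all }k\}$$

nonempty. Put

$$g:=f_1+\dots+f_m,\qquad E_k(y):=\|x^k-y\|^2+\sum_{j=k}^\infty\alpha_j^2 .$$

**Proposition 4.2** *For all $y\in T$ and all $k$,*

$$E_k(y)-E_{k+1}(y)\ \ge\ \frac{2\delta}{L}\,\alpha_k\big(g(x^k)-g(y)\big)\ \ge\ 0. \tag{4.1}$$

*Proof* Expanding the square by means of (3.2) gives

$$E_k(y)-E_{k+1}(y)=\Big(\alpha_k^2-\|x^{k+1}-x^k\|^2\Big)+2\alpha_k\sum_{i=1}^m\frac{\lambda_{i,k}}{\|s^k\|}\langle s_i^k,x^k-y\rangle .$$

The first term is nonnegative, because a convex combination of the $s_i^k$ has norm at most $\|s^k\|$. In the second, $\lambda_{i,k}/\|s^k\|\ge\delta/L$, and $\langle s_i^k,x^k-y\rangle\ge f_i(x^k)-f_i(y)\ge0$ by (2.2). □

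We can now prove [4, Theorem 4.5].

**Theorem 4.3** *Under Assumptions 3.1 and 4.1, every infinite sequence $\{x^k\}$ generated by the algorithm converges to a Pareto optimal solution of (2.1).*

*Proof* For $y\in T$, (4.1) gives $\|x^k-y\|^2\le E_0(y)$. As $T\neq\emptyset$, the closure $K$ of the set of iterates is compact. Let $x^*$ minimize the continuous function $g$ over $K$.

Take any $y\in T$. Summing (4.1) and using $g(x^k)\ge g(x^*)$, we get

$$\frac{2\delta}{L}\big(g(x^*)-g(y)\big)\sum_{k=0}^p\alpha_k\le E_0(y)\qquad\text{for all }p,$$

so $g(x^*)\le g(y)$ by (3.1). On the other hand, $F(y)\le F(x^*)$ by continuity, since $x^*\in K$. As $g$ is the sum of the components of $F$, these two inequalities force

$$F(y)=F(x^*)\qquad\text{for every }y\in T. \tag{4.2}$$

In particular, $x^*\in T$. Any $x$ with $F(x)\le F(x^*)$ then lies in $T$, and so $F(x)=F(x^*)$ by (4.2). Hence $x^*$ is Pareto optimal.

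By (3.3), $x^*$ is not an iterate. Since it lies in $K$, it is a cluster point of $\{x^k\}$. The tails $\sum_{j\ge k}\alpha_j^2$ tend to zero, so $\inf_kE_k(x^*)=0$. But $E_k(x^*)$ is nonincreasing by (4.1), and therefore $\|x^k-x^*\|^2\le E_k(x^*)\to0$. □

## 5 Final remarks

Besides the rules of the algorithm, the proof in Sect. 4 uses only the continuity of $F$ and the condition $T\ne\emptyset$. Quasiconvexity and the Lipschitz condition are otherwise needed only to supply the subgradients.

If $T\neq\emptyset$ is assumed directly, the test $x^k\in S^*$ can be removed from the stopping criterion. In that case, take for $x^*$ a cluster point with $g(x^*)=\liminf_k g(x^k)$. Given $\varepsilon>0$, we have $g(x^k)\ge g(x^*)-\varepsilon$ from some index on. Summing (4.1) from that index gives $g(x^*)-\varepsilon\le g(y)$ for all $y\in T$. Thus (4.2) holds again, and the proof ends as before, with $x^*$ a cluster point by choice.

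Identity (4.2) also shows how restrictive Assumption 4.1 is. Given two infinite runs of the algorithm of Sect. 3, apply the assumption to the sequence that interleaves them. The resulting point $z$ belongs to the set $T$ of each run, so both limits have the value $F(z)$. Under the hypotheses of Theorem 4.3, the limiting objective vector of an infinite run is therefore independent of the starting point, the stepsizes, the weights and the subgradients chosen.
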